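# The Price of Laziness: Lower Bounds for Computing $k$-SVD One Vector at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the LazySVD framework of Allen-Zhu and Li [1] can be accelerated by changing its 1-SVD subroutine. LazySVD finds a $(1+\varepsilon)$-approximate rank-$k$ approximation with $\widetilde O(k/\varepsilon^{1/2})$ matrix-vector products. For the Frobenius norm, block methods have since reached $\widetilde O(k/\varepsilon^{1/3})$ [2].

We prove that deflation cannot reach this rate. Consider any randomized, adaptive subroutine that sees the deflated matrix only through products and carries no vectors between calls. When $k\ge1/\varepsilon$, the Frobenius guarantee then needs $\widetilde\Omega(k/\varepsilon^{1/2})$ products. For Krylov subroutines we determine the optimal cost for every $k$, namely $\widetilde\Theta(k\min\{(k/\varepsilon)^{1/3},\varepsilon^{-1/2}\})$. We also show that the variant recommended in [1], which takes the top Ritz vector of a fixed-length Lanczos run, loses a polynomial factor in $k$. For $k\gtrsim\log^2(1/\varepsilon)$, its worst-case cost in the spectral norm is $\widetilde\Theta(k^2+k^{3/2}/\varepsilon^{1/2})$.

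## 1 Introduction

Let $A$ be a real matrix with $d$ rows, and let $A_k^*$ be its best rank-$k$ approximation. The approximate $k$-SVD problem asks for a column orthonormal $V\in\mathbb R^{d\times k}$ with
$$\|A-VV^\top A\|\le(1+\varepsilon)\|A-A_k^*\| .\tag{1.1}$$
We call (1.1) the *Frobenius guarantee* or the *spectral guarantee*, according to the norm. We measure cost by the number of products of $M=AA^\top$ with a vector.

Three results frame this paper. First, Musco and Musco [10] obtained both guarantees with $\widetilde O(k/\varepsilon^{1/2})$ products by the block Krylov method. Second, Allen-Zhu and Li [1] matched this count by *deflation*: compute one approximate top eigenvector, project it out, and repeat $k$ times. Their LazySVD overturned the belief that deflation is inherently slower than block methods. Third, Bakshi, Clarkson and Woodruff [2] lowered the cost of the Frobenius guarantee to $\widetilde O(k/\varepsilon^{1/3})$, again with blocks.

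The third result also gives a faster rank-one algorithm, and LazySVD is a reduction from rank $k$ to rank one. This suggests a question:

*Can a better 1-SVD subroutine make LazySVD as fast as block methods again?*

| Algorithms | Guarantee | Upper bound | Lower bound |
|---|---|---|---|
| unrestricted | spectral | $\varepsilon^{-1/2}$ [1, 10] | $\varepsilon^{-1/2}$ [3, 15] |
| unrestricted | Frobenius | $\varepsilon^{-1/3}$ [2] | $\varepsilon^{-1/3}$ [2, 15] |
| lazy, any subroutine | Frobenius | as in the next row | $\min\{(k/\varepsilon)^{1/4},\varepsilon^{-1/2}\}$, **Cor. 4.2** |
| lazy, Krylov subroutine | Frobenius | $\min\{(k/\varepsilon)^{1/3},\varepsilon^{-1/2}\}$, **Thm. 3.1** and [1] | matching, **Cor. 4.3** |
| lazy, Lanczos | Frobenius | $k+(k/\varepsilon)^{1/3}$, **Thm. 3.1** | matching, **Cor. 4.3, Thm. 5.1** |
| lazy, Lanczos | spectral | $k+(k/\varepsilon)^{1/2}$, **Thm. 3.1** | matching if $k\gtrsim\log^2\frac1\varepsilon$, **Thms. 5.1, 5.2** |

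Table 1: Worst-case number of products *divided by $k$*, up to logarithmic factors, with no restriction on the dimension. The classes are defined in Section 2.

### 1.1 Our Results and a Separation from Block Methods

The answer is no. Call an algorithm *lazy* if it deflates one vector per round and receives each deflated matrix in a fresh random basis. The random basis does not affect the power method, Lanczos, or shift-and-invert. It only stops a round from reusing vectors computed in earlier rounds.

- **Any subroutine.** For $k\ge1/\varepsilon$, every lazy algorithm needs $\Omega(k/\sqrt{\varepsilon\log(1/\varepsilon)})$ products for the Frobenius guarantee. In this range the bound of [1] is optimal for its framework up to logarithms, and block methods are faster by a factor $\widetilde\Omega(\varepsilon^{-1/6})$.
- **Krylov subroutines.** Here our bounds are tight for every $k$. The Frobenius bound of [1] can be improved polynomially exactly when $k$ is polynomially smaller than $\varepsilon^{-1/2}$.
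- **Warm starts.** Suppose each round may pass $r$ vectors to the next, with Gaussian noise of size $\nu$ added to each coordinate. For large enough $k$, the lower bound weakens only by a factor $O(r\log(r/\nu))$.
- **Lanczos.** The theorems of [1] are proved for shift-and-invert. That paper also states that Lanczos can be substituted (its footnote 6), and runs its experiments with Lanczos. We show that this statement is false in the worst case for the usual Ritz vector, and we find the correct iteration count up to logarithms.

One case stays open: for fully adaptive subroutines and $k<1/\varepsilon$, our bounds do not match. Also, our results count matrix-vector products, so they do not apply to the stochastic or sampling variants in [1].

**Other Related Work.** Lower bounds for unrestricted algorithms appear in [2, 3, 11, 15]. They apply to block methods too, so they cannot give a separation. We use the reduction from adaptive queries to block Krylov spaces of Chewi et al. [4]. Bakshi and Narayanan [3] combined it with polynomial inequalities for rank-one approximation. Our additional difficulty is that the algorithm modifies the hard matrix $k$ times.

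Jambulapati et al. [6] study how much *accuracy* black-box deflation loses, and Kacham and Woodruff [7] analyze a version of LazySVD in finite precision. Meyer, Musco and Musco [9] reach the $\varepsilon^{-1/3}$ rate with one long single-vector run, up to a logarithmic dependence on the gaps. That run is not lazy. Stathopoulos [12] observed that errors in locked Ritz vectors can accumulate.

## 2 Preliminaries

Let $\lambda_1\ge\dots\ge\lambda_d\ge0$ be the eigenvalues of $M$, and put $\mathsf{tail}=\sum_{i>k}\lambda_i$. For column orthonormal $V_s=(v_1,\dots,v_s)$, let $M_s$ be the compression of $M$ to $V_s^\perp$. Then
$$\|A-V_kV_k^\top A\|_F^2=\operatorname{tr}M_k,\qquad \|A-V_kV_k^\top A\|_2^2=\lambda_1(M_k).$$
We specify hard inputs by $M$; one may take $A=M^{1/2}$.

The letters $c,C$ denote positive absolute constants, and $\varepsilon$ is always below a small absolute constant. Logarithms are natural and arithmetic is exact. Tildes hide logarithms of $d$, $1/\varepsilon$ and $\lambda_1/\lambda_{k+1}$. All our hard inputs have $d$ and $\lambda_1/\lambda_{k+1}$ polynomial in $k/\varepsilon$.

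**Definition 2.1** (lazy algorithm)**.** For $s=0,\dots,k-1$, a hidden, uniformly random isometry $O:\mathbb R^{d-s}\to V_s^\perp$ is drawn afresh. A subroutine makes products with $O^\top M_sO$ and returns a unit vector $y$. We set $v_{s+1}=Oy$. The subroutine may be randomized and adaptive, may differ between rounds, and may remember everything it has seen.

Some restriction of this kind is necessary. Without the change of basis, the first round could run a block method and later rounds could recite its answer.

**Definition 2.2** (Krylov subroutine)**.** A Krylov subroutine chooses depths $\ell_1,\dots,\ell_b\ge1$ and then draws independent standard Gaussian vectors $g_1,\dots,g_b\in V_s^\perp$. It pays $\sum_j\ell_j$ products and returns any unit vector in
$$\mathcal K=\operatorname{span}\{M_s^ig_j:\ 1\le j\le b,\ 0\le i\le\ell_j\}.\tag{2.1}$$
When $b=1$, it may also choose the depth as it runs.

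Examples are the power method, Lanczos, block Krylov, and the routine `AppxPCA` of [1] with accelerated gradient descent.

A lazy algorithm has *width $W$ at depth $T$* if the following holds in each round, conditionally on the past. There are fixed depths $\ell_j\le T$ with $\sum_j(\ell_j+1)\le W$, and a coupling with independent standard Gaussians $g_j$, such that the output lies in (2.1) whenever the round makes at most $T$ products.

**Proposition 2.3.** *At depth $T\ge1$, a lazy algorithm with Krylov subroutines has width $2T$, and every lazy algorithm has width $(T+1)^2$.*

The first claim is immediate. The second is a weak form of the reduction in [4], and follows from Lemma B.4.

## 3 A Specific 1-SVD Subroutine: Lanczos

Let $\mathtt{LazyLanczos}(T)$ be the lazy algorithm that, in each round, draws a standard Gaussian $g\in V_s^\perp$ and returns a unit vector maximizing $v^\top Mv$ over $\operatorname{span}\{g,M_sg,\dots,M_s^Tg\}$. It makes $k(T+1)$ products.

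**Theorem 3.1** (upper bounds)**.** *Suppose $\lambda_{k+1}>0$, and let $\Lambda=\log\frac{d\lambda_1}{\varepsilon\lambda_{k+1}}$. With probability at least $0.99$, the output of $\mathtt{LazyLanczos}(T)$ satisfies:*

*(a) the Frobenius guarantee, if $T\ge C\big(k+(k/\varepsilon)^{1/3}\big)\Lambda$;*

*(b) the spectral guarantee, if $T\ge C\big(k+(k/\varepsilon)^{1/2}\big)\Lambda$.*

The proof, in Appendix A, adapts the case analysis of [2, 9] to deflation. We include it because it shows that our lower bounds are tight.

## 4 Main Lower Bounds

### 4.1 Our Core Theorem

**Theorem 4.1.** *Let $k,T\ge1$ and $W\ge T+1$ be integers. There is a diagonal matrix $M$ with spectrum in $[1/2,1]$ and dimension*
$$d\le C(k+W\log W)\log(T+1)$$
*with the following property. Every lazy algorithm of width $W$ at depth $T$, with probability at least $0.99$, either makes more than $kT/2$ products or ends with*
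$$\operatorname{tr}M_k\ge\mathsf{tail}+ck/T^2 .$$

The algorithm may divide its products among the rounds in any way. The proof is in Appendix C.

### 4.2 Our Main Results for $k$-SVD

We say that a class of algorithms *needs $Q$ products* if there is one input on which every algorithm in the class, with probability at least $0.99$, makes more than $Q$ products or violates the Frobenius guarantee.

**Corollary 4.2** (any subroutine)**.** *Lazy algorithms need*
$$\Omega\left(\frac{k\cdot\min\{(k/\varepsilon)^{1/4},\ \varepsilon^{-1/2}\}}{\sqrt{\log(1/\varepsilon)}}\right)$$
*products. For $k\ge1/\varepsilon$, their optimal cost is $\widetilde\Theta(k/\varepsilon^{1/2})$.*

**Corollary 4.3** (Krylov subroutines)**.** *Lazy algorithms with Krylov subroutines need*
$$\Omega\left(\frac{k\cdot\min\{(k/\varepsilon)^{1/3},\ \varepsilon^{-1/2}\}}{\log^{2/3}(1/\varepsilon)}\right)$$
*products. This is tight up to logarithmic factors for every $k$.*

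Practical solvers often start a round from vectors left by the previous one. In an *$(r,\nu)$-warm* lazy algorithm, each round may name $r$ extra vectors of norm at most one. Each is mapped by $O$, projected to the new complement, and perturbed by $\nu$ times an independent standard Gaussian in that complement. The next round receives these vectors in its own coordinates. The noise models storage at finite precision, while arithmetic within a round stays exact.

**Theorem 4.4** (warm starts)**.** *Let $r\ge1$, $0<\nu\le1/3$ and $k\ge(r\log(1/\nu)/\varepsilon)^3$. Then $(r,\nu)$-warm lazy algorithms need*
$$\Omega\left(\frac{k}{r\log(r/\nu)\sqrt{\varepsilon\log(1/\varepsilon)}}\right)$$
*products.*

**Remark 4.5.** These lower bounds hold for every fixed Schatten-$p$ norm with $1\le p<\infty$, with constants depending on $p$. Indeed, the eigenvalues of $M_k$ dominate $\lambda_{k+1},\dots,\lambda_d$ one by one, and the derivative of $x^{p/2}$ is bounded below on $[1/2,1]$.

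### 4.3 High-Level Ideas Behind Our Theorems

A block method benefits from a dichotomy. If $\mathsf{tail}$ is large, a rough answer suffices. If it is small, few eigenvalues matter, and the method learns them all *once*. A lazy algorithm would have to learn them in every round. For $k\ge1/\varepsilon$ our input has dimension $\widetilde O(k)$, so reading all of it costs only $\widetilde O(k)$ products.

**Make One Round Hard.** Rescale the spectrum to $[-1,1]$. Put $k$ eigenvalues at $1$, and the others at the points $\tanh(i/K)$, stopping about $1/T^2$ from the endpoints. Here $K$ is of order $k+W\log W$. These points have density $K/(1-x^2)$, so for a polynomial $p$ of degree $T$,
$$\sum_i(1-x_i^2)p(x_i)^2\gtrsim K\int_{-1}^1p^2\gtrsim \frac{K}{T^2}\max_{[-1,1]} p^2 .\tag{4.1}$$
This forces a Rayleigh quotient error of order $1/T^2$.

**Keep Every Round Hard.** Deflation moves eigenvalues, and the algorithm might choose early outputs to make later rounds easy. Giving every eigenvalue multiplicity $2k$ would prevent this. It would also make the dimension at least $kT$, which only recovers the exponent $1/3$.

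We use a conservation law instead: *the total distance moved by the eigenvalues equals the error accumulated so far.* The function $(1-x^2)p(x)^2$ has Lipschitz constant $O(T^2\int p^2)$. Breaking (4.1) therefore takes total movement $\Omega(K/T^2)$, which is already the error we want to prove.

## 5 Lower Bounds for Lanczos

The analysis of [1] needs the output's mass on small eigenvalues to be at most $\delta$, at a cost polylogarithmic in $1/\delta$. A Ritz vector optimizes only the Rayleigh quotient, and it can leave much more mass there.

**Theorem 5.1.** *For all integers $1\le T<k$, there is an input with $d=k+1$ and $\lambda_1/\lambda_{k+1}=O(k^{14})$ on which, with probability at least $0.99$, the error of $\mathtt{LazyLanczos}(T)$ is at least twice the optimum in both norms.*

Longer runs can fail even on well-conditioned inputs.

**Theorem 5.2.** *Let $k\ge C\log^2(1/\varepsilon)$ and $k\le T\le c\sqrt{k/\varepsilon}/\log(1/\varepsilon)$. There is an input with spectrum in $[1/2,1]$ and $d=O(T^4)$ on which $\mathtt{LazyLanczos}(T)$ violates the spectral guarantee with probability at least $0.9$.*

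In the second construction, every eigenvalue below the top one is a zero of a fixed degree-$T$ polynomial, with the single exception of $\lambda_{k+1}$. Lanczos approximately selects that polynomial in round after round. The errors of $\Omega(k)$ rounds then push the same eigenvalue upward. Both proofs are in Appendix D.

# Appendix

## A Proof Details for Theorem 3.1

Let $e_s=\lambda_1(M_{s-1})-v_s^\top Mv_s$. Interlacing gives $\lambda_1(M_{s-1})\ge\lambda_s$, and hence
$$\operatorname{tr}M_k\le\mathsf{tail}+\sum_se_s,\qquad\lambda_1(M_k)\le\lambda_{k+1}+\sum_se_s.\tag{A.1}$$
The second bound applies Ky Fan's maximum principle to $V_k$ together with a top eigenvector of $M_k$.

With probability $0.99$, every starting vector has at least a fraction $\beta=c/(dk^2)$ of its squared norm on a top eigenvector of its round. Fix a round, write $\lambda=\lambda_1(M_{s-1})$, and let $0<\delta\le1/4$.

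Suppose a polynomial $p$ of degree at most $T$ has $p(\lambda)=1$, and $p^2\le\beta\delta$ at all eigenvalues of $M_{s-1}$ below $(1-\delta)\lambda$. Then $p(M_{s-1})g$ has Rayleigh quotient at least $(1-\delta)^2\lambda$, so $e_s\le2\delta\lambda$. Such a polynomial exists in two cases.

1. $T\ge C\delta^{-1/2}\log\frac1{\beta\delta}$. Take a scaled Chebyshev polynomial, as in [8].
2. At most $R$ eigenvalues exceed $\lambda/2$, and $T\ge CR\log\frac1{\beta\delta}$. Take $p(x)=(x/\lambda)^j\prod_\mu\frac{x-\mu}{\lambda-\mu}$, where $\mu$ ranges over the eigenvalues in $(\lambda/2,(1-\delta)\lambda)$. On $[0,\lambda/2]$ we have $|p|\le2^{-j}\delta^{-R}$, and $j=T-R$ suffices.

For (a), put $\delta=\min\{1/4,\ \varepsilon\,\mathsf{tail}/(2k\lambda)\}$ and $R_0=\lceil(k/\varepsilon)^{1/3}\rceil$. If $\lambda\le2\,\mathsf{tail}/R_0$, then $\delta^{-1/2}\le2R_0$ and case 1 applies. Otherwise $\lambda_{k+R_0}\le\mathsf{tail}/R_0<\lambda/2$, and case 2 applies with $R=k+R_0$.

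For (b), put $\delta=\varepsilon\lambda_{k+1}/(2k\lambda)$. If $\lambda\le2\lambda_{k+1}$, case 1 applies. Otherwise case 2 applies with $R=k$.

In both parts $\log\frac1{\beta\delta}=O(\Lambda)$, and (A.1) finishes the proof. ∎

## B Lemmas Needed for the Lower Bounds

We write $M=(3I+X)/4$, where $X$ has eigenvalues $1\ge x_1\ge\dots\ge x_d\ge-1$. The two matrices have the same Krylov spaces. Let $X_s$ be the compression of $X$ to $V_s^\perp$, and index its eigenvalues as $y_{s+1}\ge\dots\ge y_d$. Define
$$\mathsf{loss}(w)=w^\top(I-X)w,\qquad E_s=\sum_{t\le s}\mathsf{loss}(v_t).$$

### B.1 Movement Equals Error

**Lemma B.1.** *For $i>s$ we have $x_i\le y_i\le x_{i-s}$, and $y_i$ is nondecreasing in $s$. If $x_1=\dots=x_s=1$, then $\sum_{i>s}(y_i-x_i)=E_s$.*

*Proof.* The first sentence is Cauchy interlacing. For the second, $\operatorname{tr}X_s=\operatorname{tr}X-(s-E_s)=\sum_{i>s}x_i+E_s$. ∎

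### B.2 Polynomial Inequalities

We use two classical facts [5, Ch. 4]. *Markov's inequality* says that $\max|p'|\le D^2\max|p|$ on $[-1,1]$ when $\deg p\le D$. It extends to vector-valued $p$ by taking inner products with unit vectors. *Bernstein's inequality* says that $\|G'\|\le D\|G\|$ for a trigonometric polynomial $G$ of degree at most $D$, in both $L^\infty$ and $L^1$.

**Lemma B.2.** *Let $h$ be a polynomial of degree less than $D$ that is nonnegative on $[-1,1]$. Put $\|h\|_1=\int_{-1}^1h$ and $f=(1-x^2)h$. On $[-1,1]$:*

*(a) $h\le\frac12D^2\|h\|_1$;*

*(b) $\sqrt{1-x^2}\,h\le\frac12D\|h\|_1$;*

*(c) $|f'|\le D^2\|h\|_1$;*

*(d) $\int_{-1}^1|f'|\le(D+1)\|h\|_1$.*

*Proof.* The polynomial $H(x)=\int_{-1}^xh-\frac12\|h\|_1$ has degree at most $D$, and $|H|\le\frac12\|h\|_1$. Markov's inequality gives (a). Bernstein's inequality for $H(\cos\theta)$ gives (b). Applying it twice gives $|(1-x^2)h'-xh|\le\frac12D^2\|h\|_1$. Since $f'=(1-x^2)h'-2xh$, this and (a) imply (c).

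Finally, the $L^1$ inequality for $f(\cos\theta)$ gives $\int_{-1}^1|f'|\le(D+1)\int_0^\pi f(\cos\theta)\,d\theta\le(D+1)\|h\|_1$. ∎

### B.3 A Gaussian Lower Tail

**Lemma B.3.** *Let $\xi_i$ be independent centered Gaussian vectors in dimension at most $W$. Suppose $\sum_i\mathbb E\,\xi_i\xi_i^\top=I$ and $\mathbb E|\xi_i|^2\le\rho$ for all $i$. Then $\sum_i\xi_i\xi_i^\top\succeq I/2$, except with probability $We^{-1/(24\rho)}$.*

*Proof.* Tropp's bound [14, Thm. 3.6] states that, for independent symmetric random matrices $Z_i$ and $\theta>0$,
$$\Pr\Big[\lambda_{\max}\Big(\sum_iZ_i\Big)\ge t\Big]\le e^{-\theta t}\operatorname{tr}\exp\Big(\sum_i\log\mathbb Ee^{\theta Z_i}\Big).$$
Let $\Sigma_i$ be the covariance of $\xi_i$. Then $\mathbb E(\xi_i\xi_i^\top)^2=(\operatorname{tr}\Sigma_i)\Sigma_i+2\Sigma_i^2\preceq3\rho\Sigma_i$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
$$\log\mathbb Ee^{-\theta\xi_i\xi_i^\top}\preceq-(\theta-\tfrac32\rho\theta^2)\Sigma_i .$$
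Take $Z_i=-\xi_i\xi_i^\top$, $t=-1/2$ and $\theta=1/(6\rho)$. ∎

### B.4 From Adaptive Queries to Krylov Spaces

**Lemma B.4** (after [4])**.** *Let $B$ be a symmetric operator on a Euclidean space $H$, let $z_1,\dots,z_r\in H$ be fixed, and let $O$ be a uniformly random isometry onto $H$. A subroutine is told each $O^\top z_j$, makes $t$ products with $O^\top BO$, and names $u$ vectors. There is a coupling with independent standard Gaussians $g_1,g_2,\ldots\in H$ under which $O$ maps all named vectors into*
$$\operatorname{span}\{B^iz:\ 0\le i\le t,\ z\in\{z_1,\dots,z_r,g_1,\dots,g_{t+u}\}\}.$$
*The number $t$ may be chosen adaptively.*

*Proof.* Reveal $O$ gradually. Let $U$ be the subspace on which it is known. Conditionally on all that has been revealed, $O$ is a uniform isometry from $U^\perp$ to $(OU)^\perp$. Two operations preserve this property.

- To evaluate $Ox$ for $x\notin U$, map the new unit direction to the normalized projection of the next unused $g_j$ onto $(OU)^\perp$.
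- To evaluate $O^\top z$ for $z\notin OU$, give the new unit direction a uniformly random unit preimage in $U^\perp$.

First evaluate each $O^\top z_j$. Answer a query $x$ by evaluating $Ox$ and then $O^\top(BOx)$. At the end, evaluate $O$ on the named vectors. Each query adds to $OU$ at most one Gaussian and one image under $B$ of a vector already there. Each named vector adds at most one Gaussian. ∎

## C Proof Details for Section 4

### C.1 The Hard Matrix

Let $D=2T+1$, and let $K\ge\max\{k,8(D+1)\}$ be an integer to be fixed later. Put
$$\tau=\lceil K\log(3D)\rceil/K,\qquad\eta=1-\tanh\tau\in\Big[\frac1{35D^2},\frac1{4D^2}\Big].$$
The matrix $X$ has eigenvalue $1$ with multiplicity $k$, and a simple eigenvalue $\tanh(i/K)$ for each integer $|i|\le K\tau$. Thus
$$d=O(K\log(T+1)),\qquad\operatorname{tr}M_k-\mathsf{tail}=E_k/4.$$
By Lemma B.1, at most $k$ eigenvalues of any $X_s$ exceed $1-\eta$. Call their indices the *top* indices.

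**Lemma C.1** (the spectrum stays hard)**.** *Suppose $s\le k$ and $E_s\le K/(8D^2)$. For every polynomial $h$ of degree at most $2T$ that is nonnegative on $[-1,1]$,*
$$\sum_{i>s}(1-y_i^2)h(y_i)\ge\frac K2\|h\|_1 .$$

*Proof.* Let $f=(1-x^2)h$ and $\phi(t)=f(\tanh t)$. By Lemma B.2(a),
$$\int_{-\tau}^\tau\phi=\int_{-1+\eta}^{1-\eta}h\ge(1-\eta D^2)\|h\|_1\ge\tfrac34\|h\|_1 .$$
On each interval $[i/K,(i+1)/K]$ we have $\phi(i/K)\ge K\int\phi-\int|\phi'|$. Summing and using Lemma B.2(d),
$$\sum_{i>s}f(x_i)\ge\big(\tfrac34K-D-1\big)\|h\|_1\ge\tfrac58K\|h\|_1 .$$
By Lemmas B.1 and B.2(c), replacing each $x_i$ by $y_i$ changes the sum by at most $D^2\|h\|_1E_s\le\frac18K\|h\|_1$. ∎

### C.2 One Round

**Lemma C.2.** *Suppose $s<k$, $E_s\le K/(8D^2)$ and $K\ge W$. Let $\mathcal K$ be as in (2.1), with $\ell_j\le T$ and $\sum_j(\ell_j+1)\le W$. Except with probability $We^{-K/(48W)}+e^{-K/2}$, every $w\in\mathcal K$ has $\mathsf{loss}(w)\ge|w|^2/(83D^2)$.*

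*Proof.* Work in an eigenbasis of $X_s$, and let $g^{(i)}\in\mathbb R^b$ collect the $i$-th coordinates of the starting vectors. Every $w\in\mathcal K$ has the form
$$w_i=\langle p(y_i),g^{(i)}\rangle,\qquad p=(p_1,\dots,p_b),\quad\deg p_j\le\ell_j .$$
Write $\|p\|^2=\int_{-1}^1|p|^2$.

*The loss is large.* By Lemma C.1, the quadratic form $S(p)=\sum_i(1-y_i^2)|p(y_i)|^2$ is at least $\frac K2\|p\|^2$. Choose an $S$-orthonormal basis separately in each of the $b$ components. Let $\xi_i$ represent the functional $p\mapsto\sqrt{1-y_i^2}\,w_i$ in this basis. The $\xi_i$ are independent centered Gaussians whose covariances sum to $I$. By Lemma B.2(b),
$$\mathbb E|\xi_i|^2=\sum_{j=1}^b\ \max_{\deg q\le\ell_j}\frac{(1-y_i^2)q(y_i)^2}{S(q)}\le\sum_j\frac{2\ell_j+1}K\le\frac{2W}K .$$
Apply Lemma B.3 and use $1-y^2\le2(1-y)$. Except with probability $We^{-K/(48W)}$, for all $p$ at once,
$$\mathsf{loss}(w)\ge\tfrac14S(p)\ge\tfrac18K\|p\|^2.\tag{C.1}$$

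*The norm is small.* Let $\Gamma$ be the matrix whose rows are the $g^{(i)}$ with top indices. It has at most $K$ rows and at most $K$ columns, so $\|\Gamma\|_2\le3\sqrt K$ except with probability $e^{-K/2}$. Expanding $p$ at $1$,
$$w_{\rm top}=\sum_{l\ge0}\operatorname{diag}\Big(\frac{(y_i-1)^l}{l!}\Big)\,\Gamma\,p^{(l)}(1).\tag{C.2}$$
Markov's inequality gives $|p^{(l)}(1)|\le T^{2l}\max|p|$, and $\eta T^2\le1/16$. Hence $|w_{\rm top}|\le3e^{1/16}\sqrt K\max|p|$. By Lemma B.2(a) and (C.1),
$$|w_{\rm top}|^2\le6KD^2\|p\|^2\le48D^2\,\mathsf{loss}(w).$$
The other coordinates have total squared norm at most $\mathsf{loss}(w)/\eta\le35D^2\,\mathsf{loss}(w)$. ∎

### C.3 Proofs of Theorem 4.1 and Its Corollaries

*Proof of Theorem 4.1.* Take $K=\lceil C(k+W\log W)\rceil$. Since $W\log k\le k+W\log W$, a large $C$ makes the failure probability in Lemma C.2 at most $1/(100k)$. Apply that lemma, conditionally on the past, in every round that starts with $E_s\le K/(8D^2)$. With probability $0.99$ it never fails.

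On this event, suppose at most $kT/2$ products are made. If some $E_s$ exceeds $K/(8D^2)$, then $E_k\ge k/(8D^2)$. Otherwise, at least $k/2$ rounds make at most $T$ products, and each has loss at least $1/(83D^2)$. In both cases $E_k\ge k/(166D^2)$. ∎

*Proof of Corollaries 4.2 and 4.3.* The Frobenius guarantee implies $\operatorname{tr}M_k-\mathsf{tail}\le3\varepsilon d$. This contradicts the error bound of Theorem 4.1 when
$$T^2(k+W\log W)\log(T+1)\le ck/\varepsilon.\tag{C.3}$$
For $T\le\varepsilon^{-1/2}$ and the widths of Proposition 2.3, both logarithms are $O(\log(1/\varepsilon))$. So (C.3) holds, with $T\ge1$, for the following choices:

- $W=(T+1)^2$ and $T=\lfloor c\min\{(k/\varepsilon)^{1/4},\varepsilon^{-1/2}\}/\log^{1/2}(1/\varepsilon)\rfloor$;
- $W=2T$ and $T=\lfloor c\min\{(k/\varepsilon)^{1/3},\varepsilon^{-1/2}\}/\log^{2/3}(1/\varepsilon)\rfloor$.

For tightness, Corollary 4.4 of [1] achieves the Frobenius guarantee with $\widetilde O(k/\varepsilon^{1/2})$ products, using a single-vector Krylov subroutine. If $k\le\varepsilon^{-1/2}$, then $k\le(k/\varepsilon)^{1/3}$, and Theorem 3.1(a) gives $\widetilde O(k(k/\varepsilon)^{1/3})$. ∎

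### C.4 Proof of Theorem 4.4

Use the same matrix with $K=k$ and $T=\lfloor c/\sqrt{\varepsilon\log(1/\varepsilon)}\rfloor$. Put
$$j_0=\lceil\log(2r/\nu)\rceil,\qquad L=2rj_0,\qquad b=r+T+L(2r+1),\qquad W=b(T+1).$$
For small enough $\varepsilon$, the assumption on $k$ implies $k\ge CDW\log(k/\nu)$ with $C$ as large as needed.

Divide the rounds into $\lfloor k/L\rfloor$ *epochs* of $L$ rounds, ignoring the remainder. An epoch is *short* if it makes at most $T$ products. Consider an epoch that starts at $V_s$ with $E_s\le k/(8D^2)$. Condition on the past, including the projected warm vectors $a_1,\dots,a_r$ but excluding their noise. In the first epoch take $a_j=0$.

*One Krylov space contains a short epoch.* After rescaling, the incoming vectors are $a_j/\nu+g_j$ for $j\le r$. Take further independent standard Gaussians $g_{r+1},\dots,g_b\in V_s^\perp$. Use them in order, projected to the current complement, both in Lemma B.4 and as the noise between rounds. A short epoch uses at most $T+L(2r+1)$ of them.

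Projecting to a later complement only subtracts multiples of the epoch's earlier outputs. So, by induction, all $L$ outputs of a short epoch lie in the depth-$T$ Krylov space $\mathcal K$ of $X_s$ generated by these $b$ vectors. Parametrize $w\in\mathcal K$ by $p$ as in Lemma C.2. The starting matrix now has a nonzero mean, supported on its first $r$ columns and of Frobenius norm at most $\sqrt r/\nu$.

*The loss is large.* Let $Z(p)=\sum_i(1-y_i^2)w_i^2$. For fixed $p$, this is a sum of squares of independent Gaussians. Their variances sum to $S(p)$, and each is at most $(D/k)S(p)$ by Lemmas B.2(b) and C.1. Shifting the mean of a centered Gaussian $G$ can only decrease $\mathbb Ee^{-\theta G^2}$. The scalar case of the proof of Lemma B.3 therefore gives
$$\Pr[Z(p)<\tfrac k4\|p\|^2]\le e^{-k/(24D)}.$$
Except with probability $e^{-k/2}$, the seminorm $\sqrt{Z(p)}$ is at most $B\|p\|$ for all $p$, where $B=D(2\sqrt{db}+\sqrt r/\nu)$. Take a $1/B$-net of the unit sphere, of size at most $(3B)^W$. Since $\log B=O(\log(k/\nu))$, a union bound shows that, except with probability $1/(200k)$,
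$$\sqrt{Z(p)}\ge(\sqrt k/2-1)\|p\|\quad\text{for all }p .$$
Thus $\mathsf{loss}(w)\ge k\|p\|^2/32$.

*The norm is small on most directions.* Require $p_1,\dots,p_r$ to vanish to order $j_0$ at $1$. This defines a subspace $\mathcal K'\subseteq\mathcal K$ of codimension at most $rj_0=L/2$. For such $p$, the mean enters (C.2) only through the terms $l\ge j_0$. Its contribution has norm at most $2\cdot16^{-j_0}(\sqrt r/\nu)\max|p|\le\max|p|$. The rest of the proof of Lemma C.2 now gives $\mathsf{loss}(w)\ge c|w|^2/T^2$ on $\mathcal K'$. The total failure probability for the epoch is at most $1/(100k)$.

*Conclusion.* The span of a short epoch's outputs meets $\mathcal K'$ in dimension at least $L/2$. Their total loss is the trace of $I-X\succeq0$ on that span, so it is at least $cL/(2T^2)$.

If at most $\lfloor k/L\rfloor T/2$ products are made, at least half of the epochs are short. Then $E_k=\Omega(k/T^2)$, and this also holds if some $E_s$ exceeds $k/(8D^2)$. Since $d=O(k\log(T+1))$, our choice of $T$ makes the Frobenius guarantee fail. ∎

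## D Proof Details for Our Lanczos Lower Bounds

### D.1 Proof of Theorem 5.1

Let $N=T+1\le k$, and let $t_j=(1+\cos(j\pi/N))/2$ for $0\le j\le N$. These points are at least $N^{-2}$ apart. The top $k$ eigenvalues of $M$ take the values $t_0+\zeta,\dots,t_{N-1}+\zeta$, each at least once. The last eigenvalue is $t_N+\zeta=\zeta$. The shift $\zeta>0$ does not affect Ritz vectors.

Let $a_j$ be the norm of the first starting vector's component in the $j$-th eigenspace. With probability $0.99$, every $a_j$ lies in $[c/k,C\sqrt k]$. Use the normalized components as a basis of an invariant subspace $\mathbb R^{N+1}$.

Discrete orthogonality of the Chebyshev polynomials gives $\sum_j(-1)^jc_jp(t_j)=0$ for $\deg p<N$, where $c_0=c_N=1/2$ and the other $c_j$ equal $1$. So the Krylov space is the hyperplane orthogonal to the unit vector $z$ with $z_j\propto(-1)^jc_j/a_j$. Its coordinates satisfy $\sigma:=\min_j|z_j|\ge c/k^2$.

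Let $v$ be the Ritz vector, with Ritz value $\theta+\zeta$. Its residual is orthogonal to the hyperplane, so $(t_j-\theta)v_j=\mu z_j$ for some scalar $\mu$. All indices but at most one have $|t_j-\theta|\ge1/(2N^2)$. Since $v\perp z$, each coordinate has $v_j^2\le1-\sigma^2$. Therefore $|\mu|\ge\sigma/(2N^2)$, and
$$|v_N|\ge|\mu z_N|\ge\frac{\sigma^2}{2N^2}\ge ck^{-6}.$$
Let the unit vector $w$ span $V_k^\perp$. It is orthogonal to $v$, so its squared coordinate on the last eigenvector is at most $1-v_N^2$. Hence $w^\top Mw\ge v_N^2/N^2\ge c'k^{-14}$.

In both norms the squared error is $w^\top Mw$ and the squared optimum is $\zeta$. Take $\zeta=c'k^{-14}/4$. ∎

### D.2 A Polynomial for Theorem 5.2

Write $n=T$, which we may assume is large. Let $P_n$ be the Legendre polynomial, and put
$$q=\tfrac12(P_n+P_{n-1}),\qquad F(x)=(1-x)q(x)^2 .$$
Then $q(1)=1$ and $|q|\le1$ on $[-1,1]$. The zeros $t_1>\dots>t_n=-1$ of $q$ are the Gauss–Radau nodes. That is, there are weights $\omega_j>0$ with $\sum_j\omega_jh(t_j)=\int_{-1}^1h$ whenever $\deg h\le2n-2$.

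We use two estimates from [13, Thms. 7.3.3 and 8.21.13]. The first is $\sqrt{\sin\theta}\,|P_m(\cos\theta)|\le\sqrt{2/(\pi m)}$ on $[0,\pi]$. The second holds uniformly on $[1/m,\pi-1/m]$:
$$P_m(\cos\theta)=\sqrt{\frac2{\pi m\sin\theta}}\left(\cos\big((m+\tfrac12)\theta-\tfrac\pi4\big)+O\Big(\frac1{m\sin\theta}\Big)\right).\tag{D.1}$$

**Lemma D.1.**

*(a) $t_1\le1-n^{-2}$ and $\sum_j\omega_j/(1-t_j)\le5\log n$.*

*(b) $\omega_j\ge\sqrt{1-t_j^2}/n$ for every $j$.*

*(c) $|F'|\le3$ on $[-1,1]$.*

*(d) For an integer $J$ with $C\le J\le n/10$, let $x_*=\cos\frac{2\pi J+\pi/4}n$. Then $x_*>0$, $\sqrt{1-x_*^2}\le7J/n$, and $F(x_*)=\Theta(J/n^2)$.*

*Proof.* (a) Markov's inequality gives $|q'|\le n^2$, which implies the first claim. By quadrature,
$$\sum_j\frac{\omega_j}{1-t_j}=\int_{-1}^1\frac{1-q(x)}{1-x}\,dx\le\int_0^2\min\{n^2,2/u\}\,du=2+4\log n .$$

(b) Apply Lemma B.2(b) to the square of the $j$-th Lagrange basis polynomial, whose integral is $\omega_j$.

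(c) The standard identities $(1-x^2)P_n'=n(P_{n-1}-xP_n)$ and $(1-x^2)P_{n-1}'=n(xP_{n-1}-P_n)$ give
$$F'=-q^2+\tfrac12(1-x^2)(P_nP_{n-1})' .$$
The trigonometric polynomial $\sin\theta\,(P_nP_{n-1})(\cos\theta)$ has degree $2n$ and absolute value at most $1/n$. Its derivative is $xP_nP_{n-1}-(1-x^2)(P_nP_{n-1})'$ at $x=\cos\theta$, and Bernstein's inequality bounds this by $2$. So $|(1-x^2)(P_nP_{n-1})'|\le3$.

(d) At this angle $\theta$, the cosine in (D.1) equals $\cos(\theta/2)$ for both $m=n$ and $m=n-1$. Hence $q(x_*)=\Theta(J^{-1/2})$, while $1-x_*=\Theta(J^2/n^2)$. ∎

### D.3 Proof of Theorem 5.2

Put $K=k/(20\log n)$ and $J=\lfloor c_0k/\log^2n\rfloor$, where $c_0$ is a small constant. The hypotheses give $k\le n\le1/\varepsilon$. So, after fixing $c_0$, we may assume that $J$ and $k$ exceed any given constant. Take $x_*$ from Lemma D.1(d), and let $\gamma=F(x_*)=\Theta(J/n^2)$.

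**The input.** The matrix $X$ has these eigenvalues:

- each *near* node $t_j>x_*$, with multiplicity $m_j=\lceil K\omega_j/(1-t_j^2)\rceil$;
- the value $1$, with multiplicity $m=k-\sum_{\rm near}m_j$;
- the value $x_*$, once;
- each *far* node $t_j<x_*$, with multiplicity $2n^3$.

By Lemma D.1(b,d), each quantity inside a ceiling is at least $K/(7J)\ge1$. So Lemma D.1(a) gives $\sum_{\rm near}m_j\le10K\log n=k/2$. Thus $m\ge k/2$ and $x_{k+1}=x_*$.

Consider a round with $s\le k/4$ and $E_s\le\gamma/24$, and write $y_*=y_{k+1}$. The function $F$ vanishes at every eigenvalue of $X$ other than $x_*$. Lemmas D.1(c) and B.1 therefore give
$$y_k-y_*\ge\gamma/4,\qquad F(y_*)\ge\gamma/2,\qquad\sum_{i>s}F(y_i)\le2\gamma.\tag{D.2}$$
Let $g_i$ be the coordinates of the starting vector in an eigenbasis of $X_s$. For a polynomial $p$, define $\|p\|_g^2=\sum_i(1-y_i)p(y_i)^2g_i^2$. Write the unit output as $v=p(X_s)g$ with $\deg p\le n$, and let $\delta=\mathsf{loss}(v)=\|p\|_g^2$.

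**Step 1: the loss is small.** Let $\chi=\sum_{s<i\le m}g_i^2$. It has at least $k/4$ degrees of freedom. It is independent of $\|q\|_g$, because $y_i=1$ at these indices. The Ritz vector minimizes the loss among unit vectors of the Krylov space, so $\delta\le\|q\|_g^2/\chi$. By (D.2),
$$\mathbb E\,\delta\le\frac{2\gamma}{k/4-2}\le\frac{16\gamma}k.\tag{D.3}$$

**Step 2: polynomials of lower degree are expensive.** We claim that with probability $0.99$,
$$\|u\|_g^2\ge\frac K8\int_{-1}^1u^2\quad\text{for all }u\text{ of degree less than }n.\tag{D.4}$$
Give each index $m<i\le k$ the weight $a_i=1-y_i^2$. By interlacing, at least $n^3$ copies of each far node $t_j$ have not moved. Give $n^3$ of them the weight $a_i=K\omega_j/n^3$. All other weights are zero. Then $a_i\le2(1-y_i)$ for every $i$.

By quadrature and Lemmas B.1 and B.2(c),
$$S(u):=\sum_ia_iu(y_i)^2\ge(K-4n^2E_s)\int u^2\ge\frac K2\int u^2 .$$
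Lemmas B.2(b) and D.1(d) give
$$(1-y^2)u(y)^2\le7J\int u^2\qquad\text{for }x_*\le y\le1.\tag{D.5}$$
So each near term of $S(u)$ is at most $(14J/K)S(u)$. Each far term is at most $2n^{-3}S(u)$, because $\omega_ju(t_j)^2\le\int u^2$.

Apply Lemma B.3 to the functionals $u\mapsto\sqrt{a_i}\,u(y_i)g_i$, in an $S$-orthonormal basis. This proves (D.4), with failure probability $ne^{-K/(336J)}\le0.01$ for small $c_0$.

**Step 3: a constant share of the loss falls on $y_*$.** With probability at least $1/2$, (D.4) holds together with
$$\|q\|_g^2\le20\gamma,\qquad\chi\ge k/8,\qquad\sum_{i:\,y_i>1-n^{-2}}g_i^2\le2k,\qquad g_{k+1}^2\ge\tfrac1{100}.$$
Indeed, the first and last events each fail with probability at most $0.1$. The middle two follow from chi-squared concentration, since the displayed sum has at most $k$ terms by Lemmas B.1 and D.1(a). Assume all five events.

Now $\delta\le160\gamma/k$. The squared mass of $v$ on eigenvalues at most $1-n^{-2}$ is at most $n^2\delta=O(J/k)\le1/2$. It follows that $\max_{[-1,1]}|p|\ge1/(2\sqrt k)$.

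Write $p=\alpha q+u$ with $\deg u<n$, and put $\beta=|\alpha|+k^{-1/2}$. The triangle inequality gives $\|u\|_g\le13\beta\sqrt\gamma$. By (D.4), $\int u^2\le C\gamma\beta^2/K$. Lemma B.2(a) and (D.5) then give
$$\max_{[-1,1]}u^2\le C\frac JK\beta^2,\qquad(1-y_*)u(y_*)^2\le C\frac JK\gamma\beta^2 .$$
Recall that $J/K\le20c_0/\log n$ is as small as we wish. The first bound yields $1/(2\sqrt k)\le|\alpha|+\beta/10$, and hence $|\alpha|\ge\beta/4$. By (D.2), $(1-y_*)\alpha^2q(y_*)^2\ge\gamma\beta^2/32$, which dominates the second bound. Let $\hat v_i=p(y_i)g_i$ denote the coordinates of $v$. We conclude that
$$\rho:=(1-y_*)\hat v_{k+1}^2\ge c\gamma/k .$$

**Step 4: the eigenvalue $y_*$ rises by $\rho/2$.** Put $z=y_*+\rho/2$. Since $\rho\le\delta\le\gamma/16$, (D.2) gives $y_k-z\ge\gamma/8$. Hence
$$(1-z)\,v^\top(zI-X_s)^{-1}v=\sum_i\frac{(1-y_i)\hat v_i^2}{z-y_i}-1\ge2-\frac{\delta}{\gamma/8}-1>0 .$$
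Here the index $k+1$ contributes $2$, and larger indices contribute nonnegative terms.

The form $zI-X_s$ has exactly $k-s$ negative eigenvalues. With respect to this form, $V_s^\perp$ is the orthogonal direct sum of $V_{s+1}^\perp$ and the line through $(zI-X_s)^{-1}v$. We have just shown that the form is positive on that line. By Sylvester's law of inertia, $X_{s+1}$ has $k-s$ eigenvalues above $z$. Their indices are $s+2,\dots,k+1$, so the new value of $y_{k+1}$ exceeds $z$.

**Step 5: the increases add up.** Consider the first $s_0=\lfloor k/40000\rfloor$ rounds, stopped as soon as $E_s>\gamma/24$. By (D.3), the expected loss up to the stop is at most $\gamma/2500$. So a stop occurs with probability at most $0.01$.

Before a stop, each round raises $y_{k+1}$ by $\Omega(\gamma/k)$ with conditional probability at least $1/2$. Compare the number of such rounds with a binomial variable. With probability at least $0.9$, no stop occurs and at least $s_0/4$ rounds give this increase. By Lemma B.1, later rounds cannot lower $y_{k+1}$. Therefore
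$$\lambda_1(M_k)-\lambda_{k+1}=\Omega(\gamma)=\Omega\Big(\frac k{T^2\log^2T}\Big).$$
For $T\le c\sqrt{k/\varepsilon}/\log(1/\varepsilon)$ this exceeds $3\varepsilon\ge((1+\varepsilon)^2-1)\lambda_{k+1}$, so the spectral guarantee fails. ∎
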